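\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PNP}{\mathbf{P}^{\mathbf{NP}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\hsA}{\langle A\rangle}
\newcommand{\hsAt}{\langle\overline{A}\rangle}
\newcommand{\hsB}{\langle B\rangle}
\newcommand{\hsE}{\langle E\rangle}
\newcommand{\AB}{\mathsf{AB}}
\newcommand{\AbarE}{\mathsf{\overline{A}E}}
\newcommand{\AbarB}{\mathsf{\overline{A}B}}
\newcommand{\AAbarB}{\mathsf{A\overline{A}B}}
\newcommand{\AAbarE}{\mathsf{A\overline{A}E}}
\newcommand{\AAbarBBbar}{\mathsf{A\overline{A}B\overline{B}}}
\newcommand{\Lex}{\textnormal{\textsc{LexMaxSat}}}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\lst}{lst}
\DeclareMathOperator{\rec}{rec}

\newtheorem{definition}{Definition}
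\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that Model Checking the Logic of\\ \emph{Meets} and \emph{Started-by} under Homogeneity is $\PNP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\AB$ is the fragment of Halpern and Shoham's interval logic HS with modalities for the Allen relations \emph{Meets} and \emph{Started-by}. Bozzelli, Molinari, Montanari, Peron, and Sala proved that model checking $\AB$ over finite Kripke structures, under the homogeneity assumption, is $\PNP$-complete, and that the same holds for its extension $\AAbarB$ and for the mirror fragments $\AbarE$ and $\AAbarE$. We give a simpler proof of this theorem. For hardness, we replace their chain of gadgets by a complete graph, on which a single nested formula computes the lexicographically maximal model of a Boolean formula. As a by-product, hardness holds on a fixed family of structures, one for each number of states. For membership, we replace the small-model theorem they import by a short pigeonhole argument, which gives witnesses of length linear in the size of the formula. The only external result we use is the Cook--Levin theorem.
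\end{abstract}

\section{Introduction}

This paper revisits the complexity of model checking for the interval logic of \emph{Meets} and \emph{Started-by}. In interval model checking, the finite paths of a Kripke structure, called \emph{tracks}, play the role of intervals, and one asks whether a formula holds on every track that leaves the initial state. Formulas are taken from Halpern and Shoham's logic HS~\cite{HS91}, whose modalities correspond to Allen's relations between intervals~\cite{All83}. Throughout, we work under the \emph{homogeneity assumption}: a proposition letter is true on a track exactly when it is true at each of its states. In this setting, model checking is decidable for full HS~\cite{MMMPP16}, and its complexity varies widely among the fragments.

The main theorem of Bozzelli, Molinari, Montanari, Peron, and Sala~\cite{BMMPS16} states that the problem is complete for $\PNP$, under logarithmic-space reductions, for each of the fragments $\AB$, $\AbarE$, $\AAbarB$, and $\AAbarE$. Here $\PNP=\Delta^p_2$ is deterministic polynomial time with an $\NP$ oracle. We prove this theorem in full (Corollary~\ref{cor:main}) and simplify both of its halves.

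The larger change is in the lower bound. The reduction of~\cite{BMMPS16} starts from a sequence of nested satisfiability questions (SNSAT). It builds one gadget per question, with two states per variable and a detour through which a negative answer is challenged. It also needs a sink, four kinds of auxiliary letters, and formulas that measure the length of tracks. Correctness is a simultaneous induction on two equivalences, with a second induction inside it. Our reduction starts from a single Boolean formula with $n$ variables. The structure is the complete graph on $n$ states, with one letter per state and nothing else. Correctness is one induction, whose step is the definition of the lexicographic order. The detours disappear because a track starting in state $i$ encodes an arbitrary assignment that makes the $i$-th variable \emph{true}, whereas a visit to another state $j$ makes the $j$-th variable \emph{false}. So the state at which a variable is declared false is already the state from which that declaration can be refuted.

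The upper bound of~\cite{BMMPS16} rests on Theorem~10 of~\cite{Border}. By that theorem, to find a track satisfying $\psi$ in a structure with state set $W$, it suffices to examine tracks of length at most $|W|(2|\psi|+1)^2$. It applies to the larger fragment $\AAbarBBbar$ and to its mirror image. For $\AAbarB$, which is all that is needed, we prove the bound $|W|(|\psi|+1)$ directly.

\smallskip
\noindent\textbf{Related work.}
The theorem of~\cite{BMMPS16} is presented again in the journal article~\cite{Low} and in Molinari's thesis~\cite{Mol19}. To the best of our knowledge, no essentially different proof has appeared.

Several of our ingredients come from earlier work. The scheme of the algorithm, which fills tables of states by oracle calls, is that of~\cite{BMMPS16}. Shortening a witness by contraction is the method of~\cite{Border}. Describing an interval by its letters and $\hsB$-formulas, which vary monotonically as the interval is extended, is familiar from the study of satisfiability under homogeneity~\cite{BMPS24}; see also the profiles of~\cite{DMPS23}.

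In the lower bound, we keep two devices used in~\cite{BMMPS16}. One is the use of letters that fail at exactly one state. The other is a sequence of formulas, each containing one negated copy of its predecessor, which goes back to Laroussinie, Markey, and Schnoebelen~\cite{LMS01}. The problem we reduce from is due to Krentel~\cite{Kre88}, and lexicographically maximal models have been used in lower bounds for other logics, for instance by ten Cate and Segoufin~\cite{tCS13}. Our contribution is the encoding on the complete graph, together with the recurrence that it implements.

\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:upper} proves membership in $\PNP$ for $\AAbarB$ and $\AAbarE$. Section~\ref{sec:lower} proves hardness for $\AB$ and $\AbarE$ and derives the completeness theorem.

\section{Preliminaries}\label{sec:prel}

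\textbf{The interval temporal logic HS.}
We need four modalities of HS: $\hsA$ (\emph{meets}), $\hsAt$ (\emph{met-by}), $\hsB$ (\emph{started-by}), and $\hsE$ (\emph{finished-by}). Over a set $\AP$ of proposition letters, formulas are given by
\[
\psi ::= p \mid \neg\psi \mid \psi\wedge\psi \mid \hsA\psi \mid \hsAt\psi \mid \hsB\psi \mid \hsE\psi \qquad (p\in\AP).
\]
The symbols $\vee$, $\rightarrow$, and $\bot$ are the usual abbreviations, and $[B]\psi$ stands for $\neg\hsB\neg\psi$. The size $|\psi|$ is the number of nodes in the syntax tree of $\psi$. A fragment is named by listing the modalities it allows.

\smallskip
\noindent\textbf{Kripke structures and tracks.}
We state the semantics of~\cite{MMMPP16,BMMPS16} directly on tracks.

\begin{definition}
A \emph{finite Kripke structure} $\K=(\AP,W,\delta,\mu,w_0)$ has a finite set of states $W$, a left-total edge relation $\delta\subseteq W\times W$, a labelling $\mu\colon W\to 2^{\AP}$, and an initial state $w_0$. A \emph{track} is a nonempty finite sequence $\rho$ of states in which each consecutive pair belongs to $\delta$. Its length, first state, and last state are written $|\rho|$, $\fst(\rho)$, and $\lst(\rho)$.
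\end{definition}

Prefixes and suffixes of a track are always tracks themselves. They are \emph{proper} if they differ from the whole track.

\begin{definition}
The relation $\K,\rho\models\psi$, written $\rho\models\psi$ when $\K$ is clear, treats the Boolean connectives as usual, and
\begin{itemize}\itemsep0pt
\item $\rho\models p$ iff $p\in\mu(v)$ for every state $v$ of $\rho$ (homogeneity);
\item $\rho\models\hsA\phi$ iff some track starting in $\lst(\rho)$ satisfies $\phi$;
\item $\rho\models\hsAt\phi$ iff some track ending in $\fst(\rho)$ satisfies $\phi$;
\item $\rho\models\hsB\phi$ iff some proper prefix of $\rho$ satisfies $\phi$;
\item $\rho\models\hsE\phi$ iff some proper suffix of $\rho$ satisfies $\phi$.
\end{itemize}
We write $\K\models\psi$ if every track starting in $w_0$ satisfies $\psi$. The \emph{model checking problem} asks, given $\K$ and $\psi$, whether $\K\models\psi$.
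\end{definition}

Note that the truth of $\hsA\phi$ depends only on the last state of a track, and that of $\hsAt\phi$ only on the first. The semantics above is the \emph{non-strict} one. In the \emph{strict} semantics, tracks must have at least two states; we treat this variant in Corollary~\ref{cor:main}.

Let $\K^R$ be $\K$ with its edges reversed, and let $\rho^R$ be $\rho$ read backwards. Let $\psi^R$ be obtained from $\psi$ by exchanging $\hsA$ with $\hsAt$ and $\hsB$ with $\hsE$. The semantic clauses are symmetric, so
\begin{equation}\label{eq:mirror}
\K,\rho\models\psi \iff \K^R,\rho^R\models\psi^R .
\end{equation}
The edge relation of $\K^R$ need not be left-total. This is harmless, since neither the semantics nor Section~\ref{sec:upper} uses left-totality.

\smallskip
\noindent\textbf{The general picture.}
Model checking is $\mathbf{coNP}$-complete for $\mathsf{B}$ and $\mathbf{PSPACE}$-complete for $\AAbarBBbar$~\cite{Border}. The fragments $\AB$ and $\AAbarB$ lie between these two. Besides its main theorem, \cite{BMMPS16} states that model checking for $\AbarB$ and $\mathsf{AE}$ is in $\mathbf{P}^{\NP[O(\log^2 n)]}$ and hard for $\mathbf{P}^{\NP[O(\log n)]}$, referring elsewhere for the proofs. We neither use nor reprove the results in this paragraph.

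\section{A $\PNP$ algorithm for $\AAbarB$ and $\AAbarE$}\label{sec:upper}

Let $\psi$ be an $\AAbarB$ formula. For each subformula $\phi$ of $\neg\psi$, Algorithm~\ref{alg:mc} computes the set $V_{\fst}(\phi)$ of first states, and the set $V_{\lst}(\phi)$ of last states, of the tracks that satisfy $\phi$.

\begin{algorithm}[ht]
\caption{\texttt{MC}$(\K,\psi)$}\label{alg:mc}
\begin{algorithmic}[1]
\ForAll{subformulas $\phi$ of $\neg\psi$, by increasing size}
  \ForAll{$d\in\{\fst,\lst\}$}
    \State $V_d(\phi)\gets\{v\in W \mid \texttt{Oracle}(\K,\phi,d,v,V)\text{ has an accepting computation}\}$
  \EndFor
\EndFor
\State \textbf{return} whether $w_0\notin V_{\fst}(\neg\psi)$
\end{algorithmic}
\end{algorithm}

The procedure $\texttt{Oracle}(\K,\phi,d,v,V)$ receives the sets $V$ computed so far. It guesses a track $\rho$ with $d(\rho)=v$ and $|\rho|\le |W|(|\phi|+1)$. It then evaluates the subformulas of $\phi$, by increasing size, on all prefixes $\alpha$ of $\rho$. Letters, Boolean connectives, and $\hsB$ are evaluated by their semantic clauses. A formula $\hsA\theta$ is declared true on $\alpha$ iff $\lst(\alpha)\in V_{\fst}(\theta)$, and a formula $\hsAt\theta$ iff $\fst(\alpha)\in V_{\lst}(\theta)$. The procedure accepts if $\phi$ comes out true on $\rho$. Whatever the sets $V$ are, it runs in nondeterministic polynomial time.

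The next lemma justifies the bound on the length of $\rho$.

\begin{lemma}\label{lem:short}
If a track satisfies an $\AAbarB$ formula $\phi$, then so does a track with the same first and last states and of length at most $|W|(|\phi|+1)$.
\end{lemma}

\begin{proof}
Let the \emph{record} $\rec(\rho)$ of a track $\rho$ consist of the letters of $\phi$ that are false on $\rho$ and the subformulas $\hsB\theta$ of $\phi$ that are true on $\rho$. Write $\rho\sim\rho'$ if the two tracks have the same first state, last state, and record. In that case they agree on all letters and modal subformulas of $\phi$, and hence on all subformulas of $\phi$. When a track $\rho$ is extended to a track $\rho v$ by one state,
\[
\rho v\models p \iff \rho\models p \text{ and } p\in\mu(v),
\qquad
\rho v\models\hsB\theta \iff \rho\models\hsB\theta \text{ or } \rho\models\theta .
\]
Therefore $\rec(\rho)\subseteq\rec(\rho v)$, and $\rho\sim\rho'$ implies $\rho v\sim\rho' v$.

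Take a shortest track $\rho$ that satisfies $\phi$ and has the given first and last states. Its $|\rho|$ prefixes are pairwise inequivalent: if $\rho=\alpha\beta\gamma$ with $\beta$ nonempty and $\alpha\sim\alpha\beta$, then $\alpha\gamma$ is a shorter track with $\alpha\gamma\sim\rho$. These prefixes share their first state. Their records form a chain of sets of size at most $|\phi|$, so they take at most $|\phi|+1$ values. Their last states take at most $|W|$ values. Hence $|\rho|\le|W|(|\phi|+1)$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every subformula $\phi$ of $\neg\psi$ and every $d\in\{\fst,\lst\}$, Algorithm~\ref{alg:mc} computes $V_d(\phi)=\{d(\rho)\mid \K,\rho\models\phi\}$.
\end{theorem}

\begin{proof}
By induction on $|\phi|$, the sets for the proper subformulas of $\phi$ are correct, so \texttt{Oracle} evaluates $\phi$ correctly on the track it guesses. By Lemma~\ref{lem:short}, the bound on the length excludes no value of $d(\rho)$.
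\end{proof}

\begin{corollary}\label{cor:upper}
Model checking for $\AAbarB$ and for $\AAbarE$ is in $\PNP$.
\end{corollary}

\begin{proof}
Algorithm~\ref{alg:mc} runs in polynomial time and makes at most $2|W|(|\psi|+1)$ queries to an $\NP$ oracle. By Theorem~\ref{thm:alg}, it decides whether $\K\models\psi$. If $\psi$ is an $\AAbarE$ formula, we run the algorithm on $\K^R$ and $\psi^R$ and change the final test: by~\eqref{eq:mirror}, $\K\models\psi$ iff $w_0\notin V_{\lst}(\neg\psi^R)$.
\end{proof}

\section{$\PNP$-hardness for $\AB$ and $\AbarE$}\label{sec:lower}

We identify assignments to $x_1,\dots,x_n$ with words $b=b_1\cdots b_n\in\{0,1\}^n$. They are ordered lexicographically: of two distinct words, the greater has a $1$ at the first position where they differ.

\begin{definition}
An instance of \Lex{} is a list of variables $x_1,\dots,x_n$, with $n\geq 1$, and a formula $F(x_1,\dots,x_n)$ built with $\neg$, $\wedge$, and $\vee$. The instance is \emph{positive} if $F$ is satisfiable and its greatest model $a$ has $a_n=1$.
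\end{definition}

The following fact is classical; see also~\cite[Theorem~3.2]{CPW18}. We recall the standard argument, to make clear that no difficulty has been moved into the choice of the starting problem.

\begin{proposition}[Krentel~\cite{Kre88}]\label{prop:krentel}
\Lex{} is $\PNP$-hard under logarithmic-space reductions.
\end{proposition}

\begin{proof}
Let $M$ be a polynomial-time machine with a SAT oracle. We may assume that, on input $w$ and whatever answers it receives, $M$ asks exactly $m$ queries, with $m$ a fixed polynomial in $|w|$, and outputs a bit in polynomial time. Consider this polynomial-time condition: given the answers $b\in\{0,1\}^m$, the machine outputs $c$, and the string $y$ (padded to a fixed polynomial length) lists a model of each query answered~$1$. The Cook--Levin construction yields from $w$, in logarithmic space, a formula $F(b,y,z,c)$ such that the condition is equivalent to $\exists z\,F$. Order the variables as displayed.

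The sequence $b^*$ of correct answers extends to a model of $F$. Suppose that a model begins with $b\ne b^*$, and let $j$ be the first position where they differ. The $j$-th query is the same in both runs, so $b_j=1$ would imply $b^*_j=1$. Thus $b$ is smaller than $b^*$. Hence the greatest model begins with $b^*$, and its last bit is the output of $M$ on $w$.
\end{proof}

Fix an instance $F(x_1,\dots,x_n)$. Let $\K_n$ be the complete graph, loops included, on the states $1,\dots,n$, with initial state $n$. Its letters are $p_1,\dots,p_n$, and $p_j$ holds at every state except $j$. Put
\[
e_j=\hsB p_j\wedge\neg\hsA p_j .
\]
A track \emph{encodes} the assignment $b$ in which $b_j=0$ iff some proper prefix of the track satisfies $e_j$. In other words, $b_j$ is the truth value of $[B]\neg e_j$. We need two properties.
\begin{itemize}
\item[(i)] \emph{A track that satisfies $e_j$ ends in $j$ and does not start in $j$.}

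A track starting in $j$ has no prefix satisfying $p_j$. A track ending in $l\ne j$ satisfies $\hsA p_j$, as witnessed by the track $l\,l$.

\item[(ii)] \emph{The tracks starting in $i$ encode exactly the assignments $b$ with $b_i=1$.}

By (i), no prefix of such a track satisfies $e_i$. Conversely, let $b_i=1$, let $j_1,\dots,j_m$ be the positions of the zeros of $b$, and consider the track $i\,i\,j_1\cdots j_m\,i$. Its proper prefix $i\,i\,j_1\cdots j_h$ satisfies $e_{j_h}$, because $i\,i$ satisfies $p_{j_h}$ and no track starting in $j_h$ does. By (i), no other $e_j$ holds on any prefix. So this track encodes $b$.
\end{itemize}

Now let $\psi_0=\bot$ and, for $1\le k\le n$,
\[
\psi_k=\hsA\Big(F\big([B]\neg e_1,\dots,[B]\neg e_n\big)\ \wedge\ [B]\big((e_1\vee\dots\vee e_{k-1})\rightarrow\neg\psi_{k-1}\big)\Big),
\]
where the empty disjunction is $\bot$. The truth of $\psi_k$ on a track depends only on its last state. Let $S_k$ be the set of states $i$ such that $\psi_k$ holds on the tracks ending in $i$.

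Consider the two conjuncts on a track that encodes $b$. The first says that $b$ is a model of $F$. By (i), the second says that $b_j=0$ implies $j\notin S_{k-1}$, for all $j<k$. So, by (ii),
\begin{equation}\label{eq:rec}
i\in S_k \iff F \text{ has a model } b \text{ with } b_i=1 \text{ and } b_j=1 \text{ for all } j\in S_{k-1}\cap\{1,\dots,k-1\}.
\end{equation}
Each step of this recurrence determines one more bit of the greatest model.

\begin{theorem}\label{thm:red}
Let $F$ be satisfiable, with greatest model $a$. For all $1\le i\le k\le n$, we have $i\in S_k$ iff $a_i=1$.
\end{theorem}

\begin{proof}
We use induction on $k$, the claim being empty for $k=0$. Let $1\le i\le k$. By~\eqref{eq:rec} and the inductive hypothesis, $i\in S_k$ iff $F$ has a model $b$ with $b_i=1$ and $b_j\ge a_j$ for all $j<k$. If $a_i=1$, then $a$ is such a model. If $a_i=0$, such a model would have $b_j\ge a_j$ for all $j<i$ and $b_i>a_i$. It would then be greater than $a$, which is impossible.
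\end{proof}

\begin{corollary}\label{cor:lower}
Model checking for $\AB$ and for $\AbarE$ is $\PNP$-hard under logarithmic-space reductions, even when restricted to the structures $\K_n$, $n\ge1$.
\end{corollary}

\begin{proof}
If $F$ is unsatisfiable, then $S_n=\emptyset$ by~\eqref{eq:rec}. Together with Theorem~\ref{thm:red}, this shows that the instance is positive iff $n\in S_n$.

Let $\Phi$ be the $\AB$ formula $(\hsA p_n)\vee\psi_n$. Its first disjunct holds exactly on the tracks that do not end in $n$. Hence $\Phi$ holds on all tracks if $n\in S_n$, and it fails on the track $n\,n$ otherwise. Both $\K_n$ and the track $n\,n$ are their own reversals, so by~\eqref{eq:mirror} the same is true of the $\AbarE$ formula $\Phi^R$. As $n$ is the initial state,
\[
\text{the instance is positive}\iff\K_n\models\Phi\iff\K_n\models\Phi^R .
\]
The definition of $\psi_k$ uses $\psi_{k-1}$ once, so $\Phi$ has size $O(n(|F|+n))$. To write $\psi_n$, one prints, for $k=n,\dots,1$, the part of $\psi_k$ that precedes $\psi_{k-1}$, and then $\bot$ and the closing parentheses. Thus $\K_n$, $\Phi$, and $\Phi^R$ can be produced with a constant number of counters of logarithmic size. Proposition~\ref{prop:krentel} completes the proof.
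\end{proof}

Combining the two bounds gives the main theorem of~\cite{BMMPS16}.

\begin{corollary}\label{cor:main}
Under the homogeneity assumption, model checking over finite Kripke structures is $\PNP$-complete, with respect to logarithmic-space reductions, for each of $\AB$, $\AbarE$, $\AAbarB$, and $\AAbarE$. This holds in both the non-strict and the strict semantics.
\end{corollary}

\begin{proof}
Since $\AB\subseteq\AAbarB$ and $\AbarE\subseteq\AAbarE$, the non-strict case follows from Corollaries~\ref{cor:upper} and~\ref{cor:lower}. In the strict semantics, a track $\rho$ has $|\rho|-1$ prefixes, so the length bound in Lemma~\ref{lem:short} and in \texttt{Oracle} grows by one. Nothing else changes in Section~\ref{sec:upper}. The present section applies as it stands, because every track and prefix exhibited in it has at least two states.
\end{proof}

\section{Conclusions and future work}

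Under homogeneity, the $\PNP$-completeness of model checking for $\AB$, $\AbarE$, $\AAbarB$, and $\AAbarE$ comes down to two facts. The record of a track can only grow as the track is extended, which keeps witnesses short. On a complete graph, $\AB$ expresses recurrence~\eqref{eq:rec}, which finds the greatest model of a Boolean formula bit by bit. In particular, hardness needs no information in the Kripke structure beyond a labelling that tells its states apart.

The reduction uses $\hsB$ to select a state inside a track and $\hsA$ to start a new track from it. As observed in~\cite{BMMPS16}, the fragments $\AbarB$ and $\mathsf{AE}$ lack this ability. It would be interesting to know whether an equally plain encoding can narrow the gap between the bounds given there for those two fragments.

\end{document}
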